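\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Qm}{\mathscr{Q}_{\HH}}
\newcommand{\Dm}{\mathscr{D}}
\newcommand{\Mm}{\mathscr{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

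\title{Quantum advantage for graphs: a short spectral proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ciardo proved that, over any finite-dimensional real or complex Hilbert space of dimension at least three, a finite simple graph has quantum advantage exactly when it is non-bipartite. His proof combines a minion criterion for quantum advantage with Gleason's theorem, the theory of bounded width, and Bulatov's algebraic form of the Hell--Ne\v{s}et\v{r}il dichotomy. We prove both the criterion and the classification from the definitions, using only linear algebra, convexity, and compactness. The new ingredient is a short spectral proof of Bulatov's theorem. We weight the edges of a non-bipartite graph so as to maximise the least eigenvalue of the random walk, and we find an eigenfunction whose composition with any idempotent polymorphism depends, on one component of the weighted graph, on a single variable.
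\end{abstract}

\section{Introduction}

For a finite relational structure $\Y$, the \emph{constraint satisfaction problem} $\CSP(\Y)$ asks whether an input structure $\X$ has a homomorphism to $\Y$. When $\Y$ is a graph, Hell and Ne\v{s}et\v{r}il~\cite{HN90} showed that odd cycles are the only source of hardness: the problem is in P for bipartite $\Y$ and NP-complete for every other $\Y$. Bulatov~\cite{Bul05} explained this in terms of \emph{polymorphisms}, the homomorphisms from powers of $\Y$ to $\Y$. In current language, his theorem says that the polymorphism minion $\Pol(\Y)$ of a non-bipartite graph maps to the \emph{dictator minion} $\Dm$. That is, one can select a variable of each polymorphism, consistently with all ways of renaming and identifying variables.

The same dividing line appears in quantum information. In the \emph{homomorphism game}~\cite{MR16,ABSZ17}, two separated players try to persuade a verifier that $\X$ maps to $\Y$. Classical players can be sure of success only if the claim is true. Players who share entanglement over a Hilbert space $\HH$ can sometimes be sure of success when it is false. If this happens for some $\X$, the target $\Y$ is said to have \emph{quantum advantage} over $\HH$. Man\v{c}inska and Roberson~\cite{MR16} asked which graphs have quantum advantage, and Ciardo gave the answer.

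\begin{thm}[\cite{Cia24}]\label{thm_main}
Let $\HH$ be a real or complex Hilbert space with $3\leq\dim(\HH)<\infty$. A finite simple graph has quantum advantage over $\HH$ precisely when it is not bipartite.
\end{thm}

The starting point of~\cite{Cia24} is a criterion valid for all finite structures: $\Y$ has quantum advantage over $\HH$ exactly when the minion $\Qm$ of projective measurements on $\HH$ does not map to $\Pol(\Y)$. It is derived there from the theory of minion tests~\cite{CZ23}. Three substantial theorems then lead to the classification. Gleason's theorem~\cite{Gle57} gives $\Qm\not\to\Dm$, Bulatov's theorem gives $\Pol(\Y)\to\Dm$ for non-bipartite $\Y$, and the solvability of bounded-width CSPs by semidefinite programming~\cite{BK16} handles bipartite $\Y$.

The first and third of these have known elementary substitutes, namely the Kochen--Specker theorem~\cite{Bel66,KS67} and a direct treatment of bipartite targets~\cite{MR16}. After these substitutions, the difficulty lies in Bulatov's theorem, which has to extract algebraic information from a graph about which nothing is known except that it contains an odd cycle.

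\paragraph{Contributions}
We give a self-contained proof of Theorem~\ref{thm_main}. Its new part is a proof of Bulatov's theorem (Section~\ref{sec_spectral}), which has three steps.

\smallskip
\noindent$(i)$ Weight the edges of $\Y$ so that the least eigenvalue $\lambda$ of the random walk is as large as possible. The optimal weightings form a convex set. Take one in its relative interior, and a connected component $C$ of its support.

\noindent$(ii)$ A polymorphism sends a power of an optimal weighting to an optimal weighting. It follows that, for any $\lambda$-eigenfunction $\varphi$ on $C$ and any idempotent polymorphism $f$,
\[
\varphi(f(y_1,\dots,y_\ell))=\varphi_1(y_1)+\dots+\varphi_\ell(y_\ell)\qquad(y_1,\dots,y_\ell\in C),
\]
where each $\varphi_i$ lies in the $\lambda$-eigenspace.

\noindent$(iii)$ Choose $\varphi\neq0$ with as few distinct values as possible. Two nonzero summands would produce too many values, so exactly one is nonzero. This selects a variable of $f$.

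\smallskip
The other sections supply the rest of the proof in full: the minion criterion for arbitrary finite structures (Theorem~\ref{thm_criterion}), the fact that $\Qm\to\Dm$ exactly in dimension at most two (Theorem~\ref{thm_dimension}), and the bipartite case. These are short versions of known arguments, credited where they appear. The only outside facts that the proof uses are the finite-dimensional spectral theorem, compactness, and the existence of a relative interior point in a non-empty convex subset of $\R^n$. We do not revisit the further consequences drawn in~\cite{Cia24} about tractability, width, and promise problems.

\paragraph{Related work}
The Hell--Ne\v{s}et\v{r}il dichotomy has several proofs. The combinatorial ones~\cite{HN90,Bul05,Sig10} subject a minimal counterexample to a succession of gadget constructions; see also~\cite{BL23} and the exposition in~\cite{Bod26}. Barto and Kozik~\cite{BK12} deduce it from their cyclic term theorem. Meyer and Opr\v{s}al~\cite{MO25} use the homotopy theory of finite posets and the Lefschetz fixed-point theorem. The proof closest in spirit to ours is that of Kun and Szegedy~\cite{KS16}, which also studies polymorphisms under product measures. It relies on a theorem of Dinur, Friedgut, and Regev~\cite{DFR08} about independent sets in graph powers, and hence on the invariance principle. Our argument needs no gadgets, no induction on the graph, and no structure theory or limiting process.

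The spectral tools have clear precedents. Alon, Dinur, Friedgut, and Sudakov~\cite{ADFS04} used the least eigenspace of a tensor power to show, for cliques and other regular graphs with a tight Hoffman bound, that maximum independent sets in powers depend on one coordinate. Lemma~\ref{lem_tensor} is a weighted form of their computation. Optimising the edge weights is a dual formulation of the vector chromatic number. Godsil, Roberson, Rooney, \v{S}\'amal, and Varvitsiotis~\cite{GRRSV} used products of optimal weightings, and optimal solutions of maximum rank, to describe the vector colourings of product graphs under additional hypotheses. What we add is the combination of steps $(ii)$ and $(iii)$, which applies to every non-bipartite graph. We are not aware of an earlier proof of Bulatov's theorem along these lines.

On the quantum side, Ciardo, Hebbeker, Joubert, Krei\ss, and Mottet~\cite{CHJKM26} analyse equality in Schrijver's bound to prove undecidability of the quantum homomorphism problem for several families of graphs from association schemes. Ciardo and Mottet~\cite{CM26} construct graphs of quantum chromatic number $3$ and arbitrarily large chromatic number, using spaces of large dimension. Neither result covers all non-bipartite targets, or works in a prescribed dimension.

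\section{Preliminaries}

We write $[\ell]=\{1,\dots,\ell\}$, and regard a tuple in $S^\ell$ as a map $[\ell]\to S$. Throughout, $\HH$ is a nonzero finite-dimensional real or complex Hilbert space. A \emph{projector} is a self-adjoint idempotent operator on $\HH$.

\subsection{Relational structures}
A \emph{structure} $\Y$ has a non-empty domain $Y$ and a relation $R^\Y\subseteq Y^r$ for each symbol $R$, of arity $r$, in a finite signature. Structures are finite unless we say otherwise. A \emph{graph} is a structure with one binary relation, which is symmetric and has no loops. We write $\X\to\Y$ if some map $X\to Y$ sends each $R^\X$ into $R^\Y$; such a map is a \emph{homomorphism}.

The power $\Y^\ell$ has domain $Y^\ell$ and relations defined coordinatewise. Thus, if $\pi_i:R^\Y\to Y$ denotes the $i$-th coordinate map, the tuples of $R^{\Y^\ell}$ are the tuples $(\pi_1\circ t,\dots,\pi_r\circ t)$ with $t:[\ell]\to R^\Y$. A \emph{polymorphism} is a homomorphism $f:\Y^\ell\to\Y$. It is \emph{idempotent} if $f(y,\dots,y)=y$ for all $y$.

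\subsection{Quantum advantage}
As in~\cite{ABSZ17,Cia24}, $\X\to_\HH\Y$ means that there are projectors $p_{x,y}$ ($x\in X$, $y\in Y$) such that
\begin{itemize}
\item[(Q1)] $\sum_{y}p_{x,y}=\id$ for every $x\in X$;
\item[(Q2)] $p_{x,y}$ and $p_{x',y'}$ commute whenever $x,x'$ occur in a common tuple of some $R^\X$;
\item[(Q3)] $p_{x_1,y_1}\cdots p_{x_r,y_r}=0$ whenever $\bx\in R^\X$ and $\by\in Y^r\setminus R^\Y$.
\end{itemize}
The structure $\Y$ has \emph{quantum advantage over $\HH$} if some $\X$ satisfies $\X\to_\HH\Y$ and $\X\not\to\Y$.

\subsection{Minions}
A \emph{minion} $\Mm$ consists of non-empty sets $\Mm^{(\ell)}$, $\ell\geq1$, and a map $M\mapsto M_{/\pi}$ from $\Mm^{(\ell)}$ to $\Mm^{(\ell')}$ for every $\pi:[\ell]\to[\ell']$, subject to $M_{/\id}=M$ and $(M_{/\pi})_{/\tau}=M_{/\tau\circ\pi}$. We call $M_{/\pi}$ a \emph{minor} of $M$, and we freely use other finite index sets in place of $[\ell]$. A \emph{minion homomorphism} is an arity-preserving map $\xi$ with $\xi(M_{/\pi})=\xi(M)_{/\pi}$.

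The polymorphisms of $\Y$ form a minion $\Pol(\Y)$, with $f_{/\pi}(\by)=f(\by\circ\pi)$. The \emph{dictator minion} is given by $\Dm^{(\ell)}=[\ell]$ and $i_{/\pi}=\pi(i)$. Sending $i$ to the $i$-th projection shows that $\Dm\to\Pol(\Y)$ for every $\Y$.

\section{The quantum minion}\label{sec_minion}

A \emph{measurement} with outcomes in a finite set $S$ is a family $q=(q_s)_{s\in S}$ of projectors with sum $\id$. Its members are mutually orthogonal: if $q_sv=v$, then $\|v\|^2=\sum_{s'}\|q_{s'}v\|^2$ forces $q_{s'}v=0$ for $s'\neq s$. Let $\Qm^{(S)}$ be the set of these measurements, and put $(q_{/\pi})_u=\sum_{s:\pi(s)=u}q_s$. This is the \emph{quantum minion} $\Qm$ of~\cite{Cia24}, with subspaces replaced by their projectors.

\begin{thm}[\cite{Cia24}]\label{thm_criterion}
A structure $\Y$ has no quantum advantage over $\HH$ if and only if $\Qm\to\Pol(\Y)$.
\end{thm}

We apply the free structure argument of~\cite{BBKO21} directly. The structure $\F$ below already occurs in~\cite{ABSZ17,Cia24}.

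\begin{proof}
Let $\F$ be the possibly infinite structure with domain $\Qm^{(Y)}$ and relations
\[
R^\F=\{(q_{/\pi_1},\dots,q_{/\pi_r}) : q\text{ is a measurement with outcomes in }R^\Y\}.
\]
We claim that $\X\to_\HH\Y$ if and only if $\X\to\F$. Condition (Q1) says that each $p_x=(p_{x,y})_{y\in Y}$ is an element of $\F$. Let $\bx\in R^\X$. If (Q2) and (Q3) hold for $\bx$, the products $q_\by=p_{x_1,y_1}\cdots p_{x_r,y_r}$ are projectors that vanish for $\by\notin R^\Y$. By (Q1), they form a measurement with $q_{/\pi_i}=p_{x_i}$. Conversely, suppose that $p_{x_i}=q_{/\pi_i}$ for all $i$, where $q$ has outcomes in $R^\Y$. Since the members of $q$ are mutually orthogonal, the projectors $p_{x_i,y}$ commute, and $p_{x_1,y_1}\cdots p_{x_r,y_r}$ equals $q_\by$ for $\by\in R^\Y$ and $0$ otherwise. This proves the claim.

Hence $\Y$ has no quantum advantage exactly when all finite substructures of $\F$ map to $\Y$. Since $Y$ is finite, compactness makes this equivalent to $\F\to\Y$.

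Given $h:\F\to\Y$, define $\xi(q)(\by)=h(q_{/\by})$ for $q\in\Qm^{(\ell)}$ and $\by\in Y^\ell$. For any $t:[\ell]\to R^\Y$, the measurements $q_{/\pi_i\circ t}=(q_{/t})_{/\pi_i}$ form a tuple of $R^\F$, so $\xi(q)$ is a polymorphism. Moreover, $\xi(q_{/\pi})(\by)=h(q_{/\by\circ\pi})=\xi(q)_{/\pi}(\by)$. Thus $\xi:\Qm\to\Pol(\Y)$.

Given $\xi:\Qm\to\Pol(\Y)$, define $h(p)=\xi(p)(\id_Y)$ for $p\in\Qm^{(Y)}$. If $q$ has outcomes in $R^\Y$, then $h(q_{/\pi_i})=\xi(q)(\pi_i)$. These values form a tuple of $R^\Y$, because $\xi(q)$ is a polymorphism. Thus $h:\F\to\Y$.
\end{proof}

\section{$\Qm$ and the dictator minion}\label{sec_dimension}

\begin{thm}[\cite{Cia24}]\label{thm_dimension}
There is a homomorphism $\Qm\to\Dm$ exactly when $\dim(\HH)\leq2$.
\end{thm}

This is the Kochen--Specker theorem~\cite{KS67} in the language of minions. For $\dim(\HH)\geq3$ we follow Bell's idea~\cite{Bel66} that nearby directions must receive the same value. We carry it out with the descent along great circles used by Gill and Keane~\cite{GK96}, which we write as multiplication of complex numbers.

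\begin{proof}
Let $\dim(\HH)\leq2$. Mark one projector in each pair $\{p,\id-p\}$, choosing $\id$ from $\{0,\id\}$. The nonzero entries of a measurement $q$ are either $\id$ alone or one complementary pair. So $q$ has exactly one marked entry; let $\xi(q)$ be its position. The entry of $q_{/\pi}$ in position $\pi(\xi(q))$ is either $q_{\xi(q)}$ or $\id$, and both are marked. Hence $\xi:\Qm\to\Dm$.

Now let $d=\dim(\HH)\geq3$, and suppose that $\xi:\Qm\to\Dm$. Call a nonzero vector \emph{marked} if the projector $p$ onto its span satisfies $\xi(p,\id-p)=1$. Taking minors shows that $\xi(q_i,\id-q_i)=1$ if and only if $\xi(q)=i$, for every measurement $q$. Therefore, every orthogonal basis contains exactly one marked vector. Fix an orthonormal basis $e_1,\dots,e_d$ with $e_1$ marked, and work from now on in the real span of $e_1,e_2,e_3$. Every orthogonal basis of this copy of $\R^3$ also contains exactly one marked vector, since the unmarked vectors $e_4,\dots,e_d$ complete it to an orthogonal basis of $\HH$. In particular, a nonzero vector orthogonal to a marked vector is unmarked. Furthermore,
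\begin{equation}\label{eq_plane}
\text{the plane spanned by two orthogonal unmarked vectors contains no marked vector,}
\end{equation}
because its normal is marked.

Let $n$ be any marked unit vector. Identify the plane $n^\perp$ isometrically with $\CC$, and let $U=\{z\in\CC: n+z\text{ is unmarked}\}$, so that $0\notin U$. If $z\in U$, the vectors $n+z$ and $\ii z$ are orthogonal and unmarked, and~\eqref{eq_plane} gives $(1+\ii t)z\in U$ for all $t\in\R$. Since
\[
(1+\ii)^4(1+\ii t)(1-\ii t)=-4(1+t^2),
\]
the set $U$ is closed under multiplication by any real number that is at most $-4$. If some $z\in U$ had $|z|\leq\frac12$, then $n+z$ and $n-z/|z|^2$ would both be unmarked. They are orthogonal and their span contains $n$, which contradicts~\eqref{eq_plane}.

So every vector within angle $\arctan\frac12$ of a marked vector is marked. Finitely many such steps lead from $e_1$ to the unmarked vector $e_2$, a contradiction.
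\end{proof}

Since $\Dm\to\Pol(\Y)$ always holds, Theorems~\ref{thm_criterion} and~\ref{thm_dimension} show that the bound on the dimension in Theorem~\ref{thm_main} is necessary.

\begin{cor}[\cite{Cia24}]
Quantum advantage over $\HH$ never occurs when $\dim(\HH)\leq2$.
\end{cor}

\section{$\Pol(\Y)$ and the dictator minion}\label{sec_spectral}

This section contains the new argument. Throughout it, $\Y$ is a non-bipartite graph.

\begin{thm}[\cite{Bul05}]\label{thm_bulatov}
If $\Y$ is a non-bipartite graph, then $\Pol(\Y)\to\Dm$.
\end{thm}

We deduce it from the following more concrete statement.

\begin{prop}\label{prop_one_variable}
If $\Y$ is a non-bipartite graph, there are a set $C\subseteq Y$ and a function $\varphi:Y\to\R$ such that, for every idempotent polymorphism $f:\Y^\ell\to\Y$, the restriction of $\varphi\circ f$ to $C^\ell$ depends on exactly one variable.
\end{prop}

A \emph{weighting} of a graph is a probability distribution $\mu$ on its ordered edges such that $\mu(x,y)=\mu(y,x)$. Its \emph{support} is the subgraph formed by the edges of positive weight and their endpoints. We write $\Ex_\mu$ for the expectation over an edge $(x,y)$ drawn from $\mu$. The \emph{random walk operator} acts on real functions on the vertices of the support, by $(T_\mu\psi)(a)=\Ex_\mu[\psi(y)\mid x=a]$. It is self-adjoint for the inner product $\langle\psi,\psi'\rangle=\Ex_\mu[\psi(x)\psi'(x)]$, and
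\[
2\langle\psi,\psi\pm T_\mu\psi\rangle=\Ex_\mu\big[(\psi(x)\pm\psi(y))^2\big].
\]
Thus its eigenvalues lie in $[-1,1]$, and its $1$-eigenspace consists of the functions that are constant on each component of the support. If the support is an odd cycle, $-1$ is not an eigenvalue. As there are no loops, $T_\mu$ has trace zero, so its least eigenvalue is always negative.

For a weighting $\mu$ of $\Y$, the least eigenvalue of $T_\mu$ is at least $t$ if and only if $\Ex_\mu[\psi(x)\psi(y)-t\psi(x)^2]\geq0$ for all $\psi:Y\to\R$. This is a closed condition on $(\mu,t)$. By compactness, the least eigenvalue attains a maximum $\lambda$ over all weightings of $\Y$. Since $\Y$ has an odd cycle and no loop,
\[
-1<\lambda<0.
\]
For a weighting $\mu$ of any graph and a real function $\psi$ on its vertices, put
\[
B_\mu(\psi)=\Ex_\mu\big[\psi(x)\psi(y)-\lambda\psi(x)^2\big].
\]
This is the quadratic form of $T_\mu-\lambda$, evaluated at the restriction of $\psi$ to the support, and it is linear in $\mu$. Call a weighting $\mu$ of $\Y$ \emph{optimal} if $B_\mu\geq0$. The optimal weightings form a non-empty convex set. By maximality of $\lambda$, each of them has least eigenvalue exactly $\lambda$.

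Drawing $\ell$ edges independently from $\mu$ defines a weighting $\mu^\ell$ of $\Y^\ell$.

\begin{lem}\label{lem_tensor}
Let $\mu$ be an optimal weighting whose support is connected, with vertex set $C$, and let $V\subseteq\R^C$ be the $\lambda$-eigenspace of $T_\mu$. Then the support of $\mu^\ell$ is a connected graph on $C^\ell$, and $B_{\mu^\ell}\geq0$. If $B_{\mu^\ell}(\Psi)=0$, there are $\varphi_1,\dots,\varphi_\ell\in V$ such that $\Psi(\by)=\sum_i\varphi_i(y_i)$ for all $\by\in C^\ell$.
\end{lem}

\begin{proof}
The eigenvalues of $T_\mu$ lie in $[\lambda,1]\subset(-1,1]$, and its $1$-eigenspace consists of the constants. The operator $T_{\mu^\ell}=T_\mu^{\otimes\ell}$ has an eigenbasis of products $\psi_1(y_1)\cdots\psi_\ell(y_\ell)$ of eigenfunctions of $T_\mu$, with eigenvalues the corresponding products $\lambda_1\cdots\lambda_\ell$. Such a product equals $1$ only if all its factors do. So $1$ is a simple eigenvalue, and the support of $\mu^\ell$ is connected. A negative product has a factor in $[\lambda,0)$, and its other factors lie in $(-1,1]$. It is therefore at least $\lambda$, with equality only if that factor is $\lambda$ and all others are $1$. Hence $B_{\mu^\ell}\geq0$, and the kernel of $T_{\mu^\ell}-\lambda$ is spanned by the functions $\by\mapsto\psi(y_i)$ with $\psi\in V$ and $i\in[\ell]$. A positive semidefinite form vanishes only on its kernel, which gives the last assertion.
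\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_one_variable}]
Take $\nu$ in the relative interior of the set of optimal weightings. For every optimal $\eta$ there is then an $\varepsilon>0$ such that $(1+\varepsilon)\nu-\varepsilon\eta$ is an optimal weighting. This gives $\varepsilon\eta\leq(1+\varepsilon)\nu$ and $0\leq\varepsilon B_\eta\leq(1+\varepsilon)B_\nu$. Consequently,
\begin{equation}\label{eq_interior}
\text{the support of $\eta$ lies in that of $\nu$,}\qquad\text{and}\qquad B_\nu(\psi)=0\ \Rightarrow\ B_\eta(\psi)=0.
\end{equation}
Let $C$ be the vertex set of a component of the support of $\nu$, and let $\mu$ be $\nu$ conditioned on this component. For all $\psi:Y\to\R$ we have $B_\nu(\psi\cdot1_C)=c\,B_\mu(\psi)$, where $c>0$ is the weight of the component. So $\mu$ is optimal, and the $\lambda$-eigenspace $V$ of $T_\mu$ is nonzero. Choose $\varphi\in V\setminus\{0\}$ for which $k=|\varphi(C)|$ is least. Constants have eigenvalue $1$, so $k\geq2$. Extend $\varphi$ by zero to $Y$; then $B_\nu(\varphi)=0$.

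Let $f:\Y^\ell\to\Y$ be an idempotent polymorphism, and let $\eta$ be the distribution of $(f(\bx),f(\by))$ when $(\bx,\by)$ is drawn from $\mu^\ell$. Since $f$ preserves edges, $\eta$ is a weighting of $\Y$. It is optimal, because $B_\eta(\psi)=B_{\mu^\ell}(\psi\circ f)\geq0$ for all $\psi$, by Lemma~\ref{lem_tensor}. We apply the two parts of~\eqref{eq_interior} to $\eta$.

The support of $\eta$ has vertex set $f(C^\ell)$, and it is connected by Lemma~\ref{lem_tensor}. It contains $C$ by idempotence, and it lies in the support of $\nu$. As $C$ spans a component of the latter, $f(C^\ell)=C$. Next, $B_{\mu^\ell}(\varphi\circ f)=B_\eta(\varphi)=0$, so Lemma~\ref{lem_tensor} provides $\varphi_1,\dots,\varphi_\ell\in V$ with
\begin{equation}\label{eq_sum}
\varphi(f(y_1,\dots,y_\ell))=\varphi_1(y_1)+\dots+\varphi_\ell(y_\ell)\qquad\text{for all }\by\in C^\ell.
\end{equation}

The left-hand side takes exactly $k\geq2$ values, so some $\varphi_i$ is nonzero. Every nonzero summand takes at least $k$ values, by the choice of $\varphi$. Suppose that $\varphi_j$ is also nonzero, with $j\neq i$, and fix all variables other than $y_i$ and $y_j$. Keeping $\varphi_j$ at its minimum and varying $y_i$ gives at least $k$ values of the right-hand side. Maximising both $\varphi_i$ and $\varphi_j$ gives a value larger than all of these, which is one too many. So exactly one summand in~\eqref{eq_sum} is nonzero, and it is not constant.
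\end{proof}

It remains to remove the assumption of idempotence, by the usual passage to the core.

\begin{proof}[Proof of Theorem~\ref{thm_bulatov}]
Choose a homomorphism $\rho:\Y\to\Y$ whose image is as small as possible, and let $\Z$ be the subgraph induced on that image. Then $\Z$ is non-bipartite, and every homomorphism $\Z\to\Z$ is bijective, hence an automorphism. For $f\in\Pol(\Y)$ of arity $\ell$, let $\alpha_f$ be the automorphism $z\mapsto\rho(f(z,\dots,z))$ of $\Z$. Then $\tilde f=\alpha_f^{-1}\circ\rho\circ f|_{Z^\ell}$ is an idempotent polymorphism of $\Z$. The map $f\mapsto\tilde f$ preserves minors, since $\alpha_{f_{/\pi}}=\alpha_f$.

Apply Proposition~\ref{prop_one_variable} to $\Z$, and let $\xi(f)$ be the index of the variable on which $\varphi\circ\tilde f$ depends over $C^\ell$. If a function depends on its $i$-th variable alone, its minor along $\pi$ depends on the $\pi(i)$-th variable alone. Hence $\xi:\Pol(\Y)\to\Dm$.
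\end{proof}

\begin{rem}
A minion homomorphism $\Pol(\Y)\to\Pol(\Y')$ yields a polynomial-time reduction from $\CSP(\Y')$ to $\CSP(\Y)$~\cite{BOP18}. Taking $\Y'$ to be the triangle and using $\Dm\to\Pol(\Y')$, we see that this section also proves the hardness half of the Hell--Ne\v{s}et\v{r}il dichotomy.
\end{rem}

\section{Quantum advantage for graphs}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $\Y$ be non-bipartite. Then $\Pol(\Y)\to\Dm$ by Theorem~\ref{thm_bulatov}, while $\Qm\not\to\Dm$ by Theorem~\ref{thm_dimension}. Hence $\Qm\not\to\Pol(\Y)$, and $\Y$ has quantum advantage over $\HH$ by Theorem~\ref{thm_criterion}.

Let $\Y$ be bipartite, with parts $A$ and $Y\setminus A$, and let the projectors $p_{x,y}$ witness $\X\to_\HH\Y$. If $\Y$ has no edges, then (Q1) and (Q3) show that $\X$ has none, so $\X\to\Y$. Otherwise, consider the projectors $a_x=\sum_{y\in A}p_{x,y}$. For an edge $(x,x')$ of $\X$, (Q1) and (Q3) give
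\[
a_xa_{x'}=0=(\id-a_x)(\id-a_{x'}),
\]
and therefore $a_{x'}=\id-a_x$. No projector equals its complement. We can thus send the two members of each pair $\{p,\id-p\}$ to the two ends of a fixed edge of $\Y$. Composing this map with $x\mapsto a_x$ gives $\X\to\Y$.
\end{proof}

\begin{rem}
When $\Y$ is a graph, the witness $\X$ of quantum advantage can be taken to be a graph too. Indeed, we obtained it as a finite substructure of $\F$. The relation of $\F$ is symmetric, and a loop at $p$ would give $p_y=p_yp_y=0$ for all $y$ by (Q3), contradicting (Q1).

The definition of quantum homomorphism in~\cite{MR16} omits (Q2), and Theorem~\ref{thm_main} holds for that definition as well. The witness for a non-bipartite graph remains a witness, and the proof for bipartite graphs, a case first settled in~\cite{MR16}, did not use (Q2).
\end{rem}

\end{document}
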